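# Efficient Fusion of Individual Data and a Reduced Linear Regression with Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an internal study of size $n$ regresses an outcome on a new exposure and $q$ established covariates, and an external study of size $m$ has published the regression on the established covariates alone. For fixed $q$, the published coefficients are known to bring no efficiency gain for the exposure coefficient $\tau$. We show that this conclusion fails once $q$ is proportional to $n$, and we determine what replaces it. Outcome and exposure follow linear models, the confounding has bounded variance, and no sparsity is assumed.

For Gaussian errors, a fixed design and a transportable Gaussian summary, under eigenvalue conditions, we find the exact asymptotic minimax bound when $q/n\to\gamma\in(0,1)$. It is strictly below the internal bound, and a closed-form adaptive estimator attains it. When the design has rank $n$, the internal data cannot detect $\tau$, whereas a fused test detects effects of order $n^{-1/2}$ with optimal power. If both studies sample one Gaussian population and the external Gram matrix is reported, we find the exact bound for every $0<\gamma<\lim m/n$. It remains finite when $q>n$. For a common non-Gaussian population, under moment conditions and with $q/(n+m)$ bounded away from one, the minimax rate is $n^{-1/2}+|\tau|q^{1/2}/n$ for $q=o(n^2)$, and uniform consistency is impossible otherwise.

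*Keywords:* Data fusion; Efficiency bound; Many covariates; Reduced model; Summary statistics.

## 1 Introduction

Suppose an internal study has measured a new exposure, such as a biomarker, along with an outcome and a list of established risk factors. An external study has already regressed the outcome on those risk factors, and only its fitted model is available. This is a leading application of methods that combine individual data with summary statistics (Qin, 2000; Chatterjee et al., 2016; Zhang et al., 2020). The coefficient of the new exposure is usually the reason for conducting the internal study.

For that coefficient, the existing theory is discouraging. Hu, Wang, Li and Miao (2022) derived the semiparametric efficiency bound for fusing individual data with a summary of fixed dimension. Their Proposition 2, which settles a conjecture of Zhang et al. (2020), shows that in a canonical generalized linear model the reduced-model coefficients do not lower the bound for the new covariate, however large the external study is. Related work covers conditional functionals (arXiv:2612.41554), external machine-learning predictions (Dai and Shao, 2026), shrinkage for prediction (Han et al., 2024), and debiased lasso intervals assisted by an external estimator (Zhang, Ye and Li, 2026). To our knowledge, the value of a reduced model for the new coefficient has not been determined when the established covariates are numerous and their effects are dense.

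Several neighboring results concern this regime. Least squares loses one degree of freedom per covariate (Cattaneo et al., 2018). Celentano and Montanari (2024) correct debiased estimators when neither nuisance regression is estimated accurately. Katsevich and Ramdas (2022) and Wang and Janson (2022) study the power of conditional randomization tests. The latter also consider particular tests that use unlabeled data, a problem close to ours with outcome and exposure interchanged. Newey and Robins (2018) exploit the fact that nuisance errors from independent samples are uncorrelated, which is also the source of the gain found here.

In this paper, we determine the value of a reduced regression in the linear model. We first assume only the weak transportability of Hu et al. (2022): the two studies share the reduced-model coefficients. For Gaussian errors and a fixed design, we derive the exact efficiency bound and construct an estimator that attains it without knowing the strength of confounding. The external coefficients recover part of each degree of freedom spent on adjustment. This is negligible for fixed $q$ and changes the asymptotic variance for $q\asymp n$. For a design of rank $n$, it permits root-$n$ testing where the internal data permit none.

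We then suppose, as in their Proposition 2, that both studies sample the same population. If the external Gram matrix is also reported, the coefficient itself is root-$n$ estimable for $q>n$ in the proportional regime. We obtain the exact bound for a Gaussian population and the minimax rate for general covariate distributions. With a large enough external study, the dimension at which consistent estimation breaks down moves from $n$ to $n^2$.

Section 2 reviews the fixed-dimensional result. Section 3 treats weak transportability, and Section 4 treats a common population. Section 5 evaluates the bounds numerically and is followed by a discussion. All proofs are in the Supplementary Material.

**Notation.** We write $\preceq$ for the positive semidefinite order, $\Phi$ for the standard normal distribution function, and $\mathcal Z$ for a standard normal variable. The constant $L$ is fixed, and $C$ may change from line to line. A loss $\ell$ is nonnegative, bounded, continuous, even and nondecreasing on $[0,\infty)$. Infima over $T_n$ range over all estimators based on the stated data.

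## 2 The Classic Theory for a Reduced Model

The internal data consist of an outcome $Y\in\mathbb R^n$, an exposure $D\in\mathbb R^n$ and covariates $X\in\mathbb R^{n\times q}$, with
$$
Y=\tau D+X\zeta+\varepsilon,\qquad D=X\pi+e. \tag{1}
$$
The errors have variances $\sigma^2$ and $\sigma_e^2$. The reduced model is $Y=X\beta+u$, where $\beta=\zeta+\tau\pi$ and $u=\tau e+\varepsilon$. The external study reports an estimate $\tilde\beta$ of $\beta$. Let
$$
\Psi=\operatorname{cov}\begin{pmatrix}u_i\\ e_i\end{pmatrix}=\begin{pmatrix}\sigma_u^2&c\\ c&\sigma_e^2\end{pmatrix},\qquad\text{so that}\quad \tau=c/\sigma_e^2 .
$$

For fixed $q$ and Gaussian errors, the efficient influence function of $\tau$ is $e_i\varepsilon_i/\sigma_e^2$. That of $\beta$ is a linear transformation of $X_iu_i$. The two are uncorrelated, so the bound of Hu et al. (2022) equals the internal bound $\sigma^2/\sigma_e^2$.

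This calculation ignores the $q$ dimensions that least squares discards. In the column space of $X$, the covariance of $Y$ and $D$ is confounded by the inner product of $X\beta$ and $X\pi$. Now consider the residual from the external model,
$$
R=Y-X\tilde\beta=u-X(\tilde\beta-\beta).
$$
The unknown vector $X\beta$ has been replaced by centered noise that is independent of $D$. The discarded dimensions therefore carry unbiased information about $c$, even when neither $\beta$ nor $\pi$ can be estimated consistently.

## 3 Efficiency Theory under Weak Transportability

### 3.1 Assumptions and a Canonical Form

**Assumption 1.** The design $X$ is fixed and has rank $r$. Either $r/n\to\gamma\in(0,1)$, or $r=n$ and we put $\gamma=1$. The vectors $e\sim N(0,\sigma_e^2I)$ and $\varepsilon\sim N(0,\sigma^2I)$ are independent.

**Assumption 2 (Transportability).** The summary $\tilde\beta\sim N(\beta,\Sigma_1/m)$ is independent of the internal data. A positive definite matrix $\widehat\Sigma_1$, treated as nonrandom, is available and satisfies
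$$
(1-\eta_n)\widehat\Sigma_1\preceq\Sigma_1\preceq(1+\eta_n)\widehat\Sigma_1,
$$
where $\eta_n\to0$ and $n^{1/2}\eta_n\to\infty$. The eigenvalues of $\Lambda=X\widehat\Sigma_1X^{\mathsf T}/m$ are at most $L$.

The normal law in Assumption 2 is exact for external least squares with Gaussian errors, conditionally on the external design. The external covariates and error variance may differ from the internal ones. As in Hu et al. (2022), the reported covariance need only be consistent.

Let $b_1,\dots,b_n$ be orthonormal eigenvectors of $\Lambda$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and $\lambda_i=0$ for $i>r$. Put
$$
R_i^*=b_i^{\mathsf T}R,\qquad D_i^*=b_i^{\mathsf T}D,\qquad \mu_i=b_i^{\mathsf T}X\pi .
$$
Then $\mu_i=0$ for $i>r$. If $\Sigma_1=\widehat\Sigma_1$, the pairs $(R_i^*,D_i^*)$ are independent and normal, with mean $(0,\mu_i)$ and covariance $\Psi+\operatorname{diag}(\lambda_i,0)$.

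Fix a positive definite $\Psi$, at which all bounds will be evaluated. For $\mathcal M\subset\mathbb R^r$, let $\mathcal P_n(\mathcal M)$ consist of the parameter values for which the error covariance is within $\eta_n$ of $\Psi$, $(\mu_1,\dots,\mu_r)\in\mathcal M$, and $\Sigma_1$ satisfies Assumption 2. The vector $\zeta$ is unrestricted. Our main example is the ball $\mathcal B_n(s)=\{\|\mu\|^2\le ns\}$, $s>0$, which bounds the variation in the exposure explained by the covariates.

**Proposition 1.** *Suppose Assumption 1 holds and only the internal data are used.*

*(i) If $\gamma<1$, then*
$$
\liminf_n\ \inf_{T_n}\ \sup_{\mathcal P_n\{\mathcal B_n(s)\}}E\,\ell\{(n/V)^{1/2}(T_n-\tau)\}\ge E\,\ell(\mathcal Z),\qquad V=\frac{\sigma^2}{(1-\gamma)\sigma_e^2}.
$$

*(ii) If $r=n$ and $\Psi'$ is any fixed matrix close enough to $\Psi$, the two error probabilities of any test of $\Psi$ against $\Psi'$, each maximized over $\mu\in\mathcal B_n(s)$ and $\beta$, sum to at least $1-o(1)$.*

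*Both statements remain true under the further restriction $\|X\beta\|^2\le ns$.*

Least squares attains $V$, so $V$ is the internal efficiency bound.

### 3.2 The Efficiency Bound

The fused bound depends on how the confounding is spread over the eigenvectors. For $v\in[0,\infty)^r$, define
$$
J_n(v)=\frac1n\sum_{i=1}^r\frac{1}{(\sigma_u^2+\lambda_i)(\sigma_e^2+v_i)+c^2},
$$
$$
\frac1{B_n(v)}=\frac1V+\left\{\frac{2\tau^2}{1-\gamma}+\frac1{\sigma_e^4J_n(v)}\right\}^{-1}. \tag{2}
$$

**Definition 1.** Sets $\mathcal M_n\subset\mathbb R^r$ *carry the profiles* $v=v^{(n)}$ if the entries $v_i$ are uniformly bounded away from zero and infinity, and the $N(0,\operatorname{diag}v)$ probability of $\mathcal M_n$ tends to one.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\gamma<1$ and $\lambda_r\ge1/L$. If $\mathcal M_n$ carry $v$, then, for estimators that use both the internal data and the summary,*
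$$
\liminf_n\ \inf_{T_n}\ \sup_{\mathcal P_n(\mathcal M_n)}E\,\ell\big[\{n/B_n(v)\}^{1/2}(T_n-\tau)\big]\ge E\,\ell(\mathcal Z).
$$

At $\tau=0$, formula (2) becomes
$$
\frac n{B_n(v)}=\frac{\sigma_e^2}{\sigma^2}\left\{n(1-\gamma)+\sum_{i=1}^r\frac{\sigma^2}{\sigma^2+\lambda_i}\cdot\frac{\sigma_e^2}{\sigma_e^2+v_i}\right\}. \tag{3}
$$
Each lost degree of freedom is thus recovered in proportion to a product of two factors. The first measures the precision of the external fit in that direction. The second is the share of the exposure's variation in that direction that is unconfounded.

### 3.3 An Efficient Data-fused Estimator

Split $\{1,\dots,r\}$ into $K=\lceil n^{1/4}\rceil$ consecutive groups $I_1,\dots,I_K$ whose sizes differ by at most one. Let $I_0=\{r+1,\dots,n\}$ and $n_k=|I_k|$. Denote the averages of $R_i^{*2}$, $D_i^{*2}$ and $R_i^*D_i^*$ over $I_k$ by $\hat a_k$, $\hat d_k$ and $\hat c_k$. Set
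$$
\hat w_k=\frac1{\hat a_k\hat d_k+\hat c_k^2},\qquad \hat J=\frac1n\sum_{k=1}^Kn_k\hat w_k,\qquad \hat c=\frac1{n\hat J}\sum_{k=1}^Kn_k\hat w_k\hat c_k .
$$
The internal least squares estimator is $\hat c_0/\hat d_0$. The summary supplies a second estimator, $\hat c/\hat d_0$. With
$$
\hat V=\frac{n(\hat a_0\hat d_0-\hat c_0^2)}{n_0\hat d_0^2},\qquad \hat V'=\frac{2n\hat c_0^2}{n_0\hat d_0^2}+\frac1{\hat d_0^2\hat J},\qquad \hat B=\Big(\frac1{\hat V}+\frac1{\hat V'}\Big)^{-1},
$$
we combine them as
$$
\hat\tau=\frac{\hat B}{\hat d_0}\Big(\frac{\hat c_0}{\hat V}+\frac{\hat c}{\hat V'}\Big). \tag{4}
$$
The estimator uses only the ordered eigenvectors of $\Lambda$. Neither $m$ nor the scale of $\widehat\Sigma_1$ is needed. The grouping follows the blockwise adaptation idea of Efromovich and Pinsker (1984).

Let $\bar v_i$ be the average of $\mu_j^2$ over the group containing $i$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\gamma<1$. For every $s>0$ and every sequence of parameter values in $\mathcal P_n\{\mathcal B_n(s)\}$,*
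$$
\{n/B_n(\bar v)\}^{1/2}(\hat\tau-\tau)\to N(0,1),\qquad \hat B/B_n(\bar v)\to1\ \text{in probability},
$$
*and $\limsup_nB_n(\bar v)<V$.*

Thus $\hat\tau$ improves strictly on least squares along every such sequence, and its Wald interval is asymptotically valid. If $\bar v$ is bounded away from zero and infinity, the vectors $\mu$ with nearly the same group averages carry $\bar v$. Theorem 1 then shows that $B_n(\bar v)$ cannot be improved even when those averages are approximately known.

The worst case over a ball has a water-filling form, as in Pinsker (1980). Let
$$
v_i^\star=\max\left\{0,\ \frac{x}{(\sigma_u^2+\lambda_i)^{1/2}}-\sigma_e^2-\frac{c^2}{\sigma_u^2+\lambda_i}\right\},
$$
with $x$ chosen so that $\sum_iv_i^\star=ns$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\gamma<1$ and $\lambda_r\ge1/L$. For every $s>0$,*
$$
\lim_n\ \inf_{T_n}\ \sup_{\mathcal P_n\{\mathcal B_n(s)\}}E\,\ell\big[\{n/B_n(v^\star)\}^{1/2}(T_n-\tau)\big]=E\,\ell(\mathcal Z).
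$$
*The estimator $\hat\tau$, which does not depend on $s$, attains this limit.*

**Remark 1.** Normality of the internal errors can be relaxed. Let $\Pi_k=\sum_{i\in I_k}b_ib_i^{\mathsf T}$, $w_k=1/(E\hat a_k\,E\hat d_k+c^2)$ and
$$
A=\sum_{k\ge1}w_k\Pi_k\Big/\sum_{k\ge1}n_kw_k .
$$
Theorem 2 holds when the $e_i$ and $\varepsilon_i$ are mutually independent and centered, with the stated variances and bounded fourth moments, provided that
$$
n\tau^2\sum_i(A-\Pi_0/n_0)_{ii}^2\to0,\qquad n\|AX\pi\|_\infty^2\to0 .
$$

### 3.4 More Covariates than Observations

For testing $\tau=0$, the condition $\gamma<1$ is unnecessary. Define
$$
t_n=\sum_{k=0}^Kn_k\hat w_k\hat c_k\Big/\Big(\sum_{k=0}^Kn_k\hat w_k\Big)^{1/2},
$$
omitting $k=0$ when $r=n$. In parts (i) and (ii) below, $\Psi$ has $c=0$ and $B_n$ is given by (3).

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(i) Along every sequence in $\mathcal P_n\{\mathcal B_n(s)\}$ with $\tau=hn^{-1/2}$, we have $t_n-hB_n(\bar v)^{-1/2}\to N(0,1)$.*

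*(ii) Let $\mathcal M_n$ carry $v$, and let $h>0$. If tests of $\tau=0$ have asymptotic level $\alpha$ uniformly over $\mathcal P_n(\mathcal M_n)$, their smallest power in that class at $\tau=hn^{-1/2}$ is at most*
$$
\Phi\{hB_n(v)^{-1/2}-\Phi^{-1}(1-\alpha)\}+o(1).
$$

*(iii) If $r=n$ and $\Psi$ has $c\ne0$, no estimator of $\tau$ is consistent uniformly over $\mu\in\mathcal B_n(s)$ and a fixed neighborhood of $\Psi$, even if $\Sigma_1$ is known.*

Theorem 3 places no upper limit on $q$. When $r=n$, Proposition 1 shows that the internal study cannot detect even a small fixed effect. The external coefficients make effects of order $n^{-1/2}$ detectable. Part (iii) arises because $c$ can be recovered but $\sigma_e^2$ cannot. The next section removes this obstacle.

## 4 Fusion of Studies from a Common Population

Let $N=n+m$, and suppose all $N$ subjects are independent draws from one population. The external study does not measure the exposure. It reports its least squares coefficients $\tilde\beta$ and the Gram matrix $W=X_{\rm ext}^{\mathsf T}X_{\rm ext}$.

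Let $P$ be the $N\times N$ projection onto the columns of the pooled design. Its internal block,
$$
P_{\rm I}=X(X^{\mathsf T}X+W)^{+}X^{\mathsf T},
$$
can be computed from the report.

### 4.1 The Efficiency Bound for a Gaussian Population

**Assumption 3.** The population is centered Gaussian, with an unknown positive definite covariate covariance $\Sigma$. Moreover, $q/n\to\gamma$ and $m/n\to\rho$, where $0<\gamma<\rho<\infty$.

Put $a=1/(1+\rho)$ and $\delta=\gamma/(1+\rho)$. By Wachter (1980), the empirical distribution of the eigenvalues $p_1,\dots,p_n$ of $P_{\rm I}$ converges in probability to a law $\nu$. This law has mass $(1-\gamma)_+$ at zero and density
$$
\frac{\{(p_+-p)(p-p_-)\}^{1/2}}{2\pi a\,p(1-p)}\ \text{ on }[p_-,p_+],\qquad p_\pm=\big[\{a(1-\delta)\}^{1/2}\pm\{\delta(1-a)\}^{1/2}\big]^2 .
$$

Fix $\Psi$ and $s>0$. Let $\mathcal G_n(\eta)$ be the set of Gaussian populations whose error covariance is within $\eta$ of $\Psi$ and for which $|\pi^{\mathsf T}\Sigma\pi-s|\le\eta$. There is no other restriction on $\Sigma$, $\pi$ or $\zeta$. Let $\kappa=c^2/(\sigma_u^2\sigma_e^2)$ be the squared partial correlation. For $p\sim\nu$, define
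$$
z=\frac{1-\kappa}{1-\kappa+\{\kappa+s/(\delta\sigma_e^2)\}p},
$$
$$
B_*=\frac{\sigma^2}{\sigma_e^2}\left[\frac{(1-2\kappa)^2}{E\{(1-p)z\}}+2\kappa(1-\kappa)\left\{1+\frac{E(1-z)^2}{\operatorname{var}(z)}\right\}\right]. \tag{5}
$$

To construct an estimator, let $y_i=(R_i^*,D_i^*)^{\mathsf T}$ be the coordinates of $(R,D)$ in an eigenbasis of $P_{\rm I}$. Consider the working covariances
$$
\Omega_i(\theta)=\begin{pmatrix}\sigma_u^2/(1-p_i)&c\\ c&\sigma_e^2+gp_i\end{pmatrix},\qquad\theta=(\sigma_u^2,c,\sigma_e^2,g). \tag{6}
$$
They are linear in $\theta$, so two least squares steps suffice (Anderson, 1973). First let $\check\theta$ minimize $\sum_i\|y_iy_i^{\mathsf T}-\Omega_i(\theta)\|_F^2$. Then let $\hat\theta$ minimize
$$
\sum_i\big\|\Omega_i(\check\theta)^{-1/2}\{y_iy_i^{\mathsf T}-\Omega_i(\theta)\}\Omega_i(\check\theta)^{-1/2}\big\|_F^2,
$$
taking $\hat\theta=\check\theta$ if some $\Omega_i(\check\theta)$ is not positive definite. Set $\hat\tau_*=\hat\theta_2/\hat\theta_3$.

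**Theorem 4.** *Under Assumption 3, for every $\eta>0$,*
$$
\liminf_n\ \inf_{T_n}\ \sup_{\mathcal G_n(\eta)}E\,\ell\{(n/B_*)^{1/2}(T_n-\tau)\}\ge E\,\ell(\mathcal Z).
$$
*Conversely, $n^{1/2}(\hat\tau_*-\tau)\to N(0,B_*)$ along every sequence of Gaussian populations whose error covariance tends to $\Psi$ and for which $\pi^{\mathsf T}\Sigma\pi\to s$.*

Without $\tilde\beta$, the bound over this class is $V$ for $\gamma<1$ and infinite for $\gamma\ge1$, even if $W$ is reported. This is because $\zeta$ is unrestricted and least squares is minimax given $(X,D)$. In contrast, $B_*$ is finite for every $\gamma<\rho$. For $\gamma<1$, applying Theorem 2 conditionally on the two designs shows that $B_*<V$.

As $\gamma\to0$, both $E\{(1-p)z\}$ and $E(1-z)^2/\operatorname{var}(z)$ tend to one. Hence $B_*\to\sigma^2/\sigma_e^2$, which recovers the no-gain conclusion of Hu et al. (2022).

The coefficients in Theorem 4 are fixed, although (6) is a random-effects model. Related passages from fixed to random effects appear in Chamberlain and Moreira (2009) and Dicker and Erdogdu (2016).

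### 4.2 The Minimax Rate for General Covariates

We now drop normality and the proportional growth of $q$ and $m$.

**Assumption 4.** Model (1) holds for each subject, with $E(e_i\mid X_i)=0$, $E(\varepsilon_i\mid D_i,X_i)=0$ and $E(e_i^2\mid X_i)\ge1/L$. The quantities $E(e_i^4\mid X_i)$, $E(\varepsilon_i^4\mid D_i,X_i)$, $ED_i^4$ and $|\tau|$ are at most $L$. Finally,
$$
q\le(1-1/L)N,\qquad E(P_{11}D_1^4)\le Lq/N .
$$

For large $L$, the last inequality holds for a bounded exposure and any covariate distribution, since $EP_{11}\le q/N$. It also holds for Gaussian covariates when $ED_i^8$ is bounded, by the Cauchy–Schwarz inequality. If $W$ is singular, $\tilde\beta$ may be any least squares solution.

Let $M=I-P$. The internal residuals from the pooled reduced regression are
$$
\hat u=Y-X(X^{\mathsf T}X+W)^+(X^{\mathsf T}Y+W\tilde\beta).
$$
With sums running over internal subjects, define
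$$
\hat\tau_{\rm U}=\frac{\sum_iD_i\hat u_i}{\sum_iM_{ii}D_i^2+\frac{N-1}{n-1}\sum_{i\ne j}M_{ij}D_iD_j},\qquad
t_{\rm U}=\frac{\sum_iD_i\hat u_i}{\hat\sigma\big(\sum_{i,j}M_{ij}D_iD_j\big)^{1/2}},
$$
where $\hat\sigma^2=\sum_i\hat u_i^2/\sum_iM_{ii}$.

**Theorem 5.** *Consider the class of populations satisfying Assumption 4.*

*(i) If $q=o(n^2)$, then $\hat\tau_{\rm U}-\tau=O_P(n^{-1/2}+|\tau|q^{1/2}/n)$ uniformly over the class.*

*(ii) If $L$ is large enough, there is a constant $C$ such that, for $n^{-1/2}\le t\le1$,*
$$
\inf_{T_n}\ \sup_{|\tau|\le t}\operatorname{pr}\Big[\,|T_n-\tau|\ge C^{-1}\big\{n^{-1/2}+t\min(1,q^{1/2}/n)\big\}\Big]\ge\frac14 .
$$

*(iii) Suppose also that $\operatorname{var}(\varepsilon_i\mid D_i,X_i)=\sigma^2\ge1/L$. Whatever the size of $q/n$, we have $t_{\rm U}\to N(0,1)$ if $\tau=0$, and $|t_{\rm U}|\to\infty$ in probability if $n^{1/2}|\tau|\to\infty$.*

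Uniformly consistent estimation is therefore possible exactly when $q=o(n^2)$. The term $q^{1/2}/n$ is familiar from estimating quadratic functionals with a known covariate covariance and bounded signals (Robins et al., 2008; Dicker, 2014; Verzelen and Gassiat, 2018). Here the covariate law is unknown, $\zeta$ is unrestricted, and that term is multiplied by $|\tau|$.

For testing in a Gaussian population, even the Gram matrix can be dispensed with. Let $\hat\varrho=D^{\mathsf T}R/(\|D\|\|R\|)$.

**Proposition 2.** *Suppose the common population is centered Gaussian, with $\sigma^2$, $\sigma_e^2$ and $s=\pi^{\mathsf T}\Sigma\pi$ fixed. If $q\le(1-1/L)m$, $n\le Lm$ and $\tau=hn^{-1/2}$, then*
$$
\left\{1+\frac{ns}{m(\sigma_e^2+s)}\right\}^{-1/2}\left\{n^{1/2}\hat\varrho-\frac{h\sigma_e^2(1-q/m)^{1/2}}{\sigma(\sigma_e^2+s)^{1/2}}\right\}\to N(0,1).
$$

Referring $\{n/(1+n/m)\}^{1/2}\hat\varrho$ to the standard normal law thus gives an asymptotically conservative test that detects effects of order $n^{-1/2}$. It needs only the published coefficients and the external sample size.

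## 5 Numerical Illustration

At $\tau=0$, the Stieltjes transform of $\nu$ reduces (5) to
$$
B_*=\frac{\sigma^2(\sigma_e^2+fs)}{\sigma_e^4(1-\delta f)},
$$
where $f\in(0,1)$ solves $\gamma(1-f)(\sigma_e^2+fs)=fs(1-\delta f)$. Table 1 evaluates this formula when the covariates explain half the variance of the exposure.

**Table 1.** Efficiency bounds for $\tau=0$, $\sigma^2=\sigma_e^2=s=1$ and $m=9n$. The entries are evaluations of the formulas, not simulations.

| $q/n$ | $\to0$ | 0.25 | 0.5 | 0.9 | 2 | 5 |
|---|---|---|---|---|---|---|
| Internal data only | 1 | 1.33 | 2 | 10 | $\infty$ | $\infty$ |
| With the reduced regression | 1 | 1.24 | 1.45 | 1.70 | 2.16 | 3.71 |

## 6 Discussion

A summary statistic can be uncorrelated with the efficient influence function and still be valuable, because it reduces the cost of estimating a large nuisance parameter. We have quantified this effect in the linear model.

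Three limitations remain. First, the exact bounds are for Gaussian models, and the lower bound in Theorem 4 uses ill-conditioned covariance matrices. Knowledge of $\Sigma$ or sparsity of $\pi$ could lower it. Second, the external coefficients must be unbiased: a bias $h$ shifts $\hat c$ by approximately $-(X\pi)^{\mathsf T}AXh$. Third, the no-gain result of Hu et al. (2022) covers all canonical generalized linear models. We have not obtained the corresponding high-dimensional bound for logistic regression, where the external fit is itself biased.

# Supplementary Material

## S1 Proofs of Theorems

We use two standard facts.

**(F1)** Consider $n$ independent centered normal vectors of fixed dimension, with covariances $\Omega_i+n^{-1/2}\Delta_i(h)$. Suppose the eigenvalues of $\Omega_i$ are bounded away from zero and infinity, and the $\Delta_i$ are uniformly bounded linear maps. If $(2n)^{-1}\sum_i\operatorname{tr}[\{\Omega_i^{-1}\Delta_i(h)\}^2]\to h^{\mathsf T}\mathcal Ih$, the family is locally asymptotically normal with information $\mathcal I$.

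**(F2)** In a locally asymptotically normal family with nonsingular information $\mathcal I$, the local asymptotic minimax risk for a parameter with gradient $\dot\tau$ is at least $E\,\ell\{(\dot\tau^{\mathsf T}\mathcal I^{-1}\dot\tau)^{1/2}\mathcal Z\}$. The bound is approached by maxima over finite sets of $h$ (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Proof of Theorem 1.** By passing to a subsequence, assume $J_n(v)\to J>0$. For $i\le r$, write
$$
\Omega_i=\Psi+\operatorname{diag}(\lambda_i,v_i)=\begin{pmatrix}a_i&c\\c&d_i\end{pmatrix},\qquad F=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
For a symmetric $2\times2$ matrix $h$, let $\Psi'=\Psi+n^{-1/2}h$, with off-diagonal entry $c'$. Define
$$
\Omega_i'=\Omega_i+(c'-c)\,\frac{\Omega_iF\Omega_i}{a_id_i+c^2}. \tag{S1}
$$
The off-diagonal entry of $\Omega_iF\Omega_i$ is $a_id_i+c^2$. Hence $\Omega_i'=\Psi'+\operatorname{diag}(\lambda_i',v_i')$, where $\lambda_i'-\lambda_i$ and $v_i'-v_i$ are uniformly $O(n^{-1/2})$.

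We realize these covariances by a prior. Take the singular value decomposition $m^{-1/2}X\widehat\Sigma_1^{1/2}=\sum_{i\le r}\lambda_i^{1/2}b_if_i^{\mathsf T}$, and set
$$
\Sigma_1=\widehat\Sigma_1^{1/2}\Big\{I+\sum_{i\le r}(\lambda_i'/\lambda_i-1)f_if_i^{\mathsf T}\Big\}\widehat\Sigma_1^{1/2}.
$$
This satisfies Assumption 2 for large $n$, because $\lambda_r\ge1/L$ and $n^{1/2}\eta_n\to\infty$. Independently draw $\mu_i\sim N(0,v_i')$ and $\beta\sim N(0,b^2I)$. The law of $\mu$ is contiguous to $N(0,\operatorname{diag}v)$, so the prior probability of $\mathcal P_n(\mathcal M_n)$ tends to one.

The data are equivalent to $(R,D,\tilde\beta)$, and the law of $(R,D,\tilde\beta-\beta)$ does not involve $\beta$. For fixed $n$, as $b\to\infty$, the total variation distance between the law of the data and $\operatorname{law}(R,D)\otimes N(0,b^2I)$ tends to zero. The loss is bounded and (F2) involves finite sets of $h$. We may therefore take $b=b_n$ so large that $\tilde\beta$ acts only as independent randomization.

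Under the prior, the pairs $(R_i^*,D_i^*)$ are independent and centered normal. Their covariances are $\Omega_i'$ for $i\le r$ and $\Psi'$ for $i>r$. Since $\frac12\operatorname{tr}(F\Omega_iF\Omega_i)=a_id_i+c^2$, the first $r$ pairs contribute information $J$ about $c=\tau\sigma_e^2$. By (F1), the information for $(\tau,\sigma^2,\sigma_e^2)$ is
$$
(1-\gamma)\operatorname{diag}\Big(\frac{\sigma_e^2}{\sigma^2},\frac1{2\sigma^4},\frac1{2\sigma_e^4}\Big)+J\,(\sigma_e^2,0,\tau)^{\mathsf T}(\sigma_e^2,0,\tau).
$$
Its Schur complement for $\tau$ is
$$
\frac1V+J\sigma_e^4-\frac{J^2\sigma_e^4\tau^2}{(1-\gamma)/(2\sigma_e^4)+J\tau^2}=\frac1V+\Big(\frac{2\tau^2}{1-\gamma}+\frac1{\sigma_e^4J}\Big)^{-1}.
$$
Now apply (F2). ∎

**Proof of Theorem 2.** *Step 1: deterministic weights.* Let $a_k=E\hat a_k$, $d_k=E\hat d_k$ and $w_k=1/(a_kd_k+c^2)$. Then
$$
E\hat c_k=c,\qquad a_k\asymp1,\qquad d_k\ge\sigma_e^2,\qquad w_k\asymp1/d_k,\qquad \sum_kn_kd_k\le Cn .
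$$
By the Cauchy–Schwarz inequality and $\gamma>0$, the quantity $J^\circ=n^{-1}\sum_{k\ge1}n_kw_k$ is bounded away from zero.

The variance formulas for linear and quadratic forms give $E\xi_k^2\le C/n_k$, where
$$
\xi_k=|\hat a_k-a_k|+|\hat d_k-d_k|/d_k+|\hat c_k-c|/d_k^{1/2}.
$$
Since $\sum_k1/n_k=O(K^2/n)\to0$, we have $\max_k\xi_k=o_P(1)$. With probability tending to one, therefore, $|\hat w_k-w_k|\le Cw_k\xi_k$ for all $k$. This gives $\hat J/J^\circ\to1$ and
$$
\sum_kn_k|\hat w_k-w_k|\,|\hat c_k-c|\le C\sum_kn_k\xi_k^2=O_P(K)=o_P(n^{1/2}).
$$
With $A$ as in Remark 1, it follows that
$$
\hat c-c=\{1+o_P(1)\}(D^{\mathsf T}AR-c)+o_P(n^{-1/2}). \tag{S2}
$$

*Step 2: replacing $\Sigma_1$.* Write $\tilde\beta-\beta=m^{-1/2}\widehat\Sigma_1^{1/2}(I+\Delta)\chi$, with $\chi$ standard normal and $\|\Delta\|\le\eta_n$. We have
$$
E\|AD\|^2=(nJ^\circ)^{-2}\sum_{k\ge1}n_kw_k^2d_k=O(1/n).
$$
The contribution of $\Delta$ to $D^{\mathsf T}AR$ thus has second moment $O(\eta_n^2/n)$. We may set $\Delta=0$ in (S2), after which the pairs $(R_i^*,D_i^*)$ are independent.

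*Step 3: normality.* For $i\in I_k$,
$$
\operatorname{var}(R_i^*D_i^*)=(\sigma_u^2+\lambda_i)(\sigma_e^2+\mu_i^2)+c^2 .
$$
Let $o_k$ be the range of the $\lambda_i$ in $I_k$. Then $\sum_ko_k\le L$ and $|\sigma_u^2+\lambda_i-a_k|\le o_k+C\eta_n$. Hence
$$
n\operatorname{var}(D^{\mathsf T}AR)=1/J^\circ+o(1),\qquad J^\circ=J_n(\bar v)+o(1).
$$
Because $\mu_i^2\le n_kd_k$, we have $w_k^2\mu_i^2\le Cn/K$. Consequently,
$$
\sum_{k\ge1}\sum_{i\in I_k}w_k^4(1+\mu_i^4)\le C(n+n^2/K)=o(n^2).
$$
Lyapunov's theorem and (S2) give $\{nJ_n(\bar v)\}^{1/2}(\hat c-c)\to N(0,1)$.

*Step 4: combination.* The pairs in $I_0$ are independent of the others. By normal regression theory, $n^{1/2}(\hat c_0/\hat d_0-\tau)$ and $n^{1/2}(\hat d_0-\sigma_e^2)$ are asymptotically independent and normal, with variances $V$ and $2\sigma_e^4/(1-\gamma)$. Thus $\hat c/\hat d_0$ is asymptotically independent of $\hat c_0/\hat d_0$, with asymptotic variance
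$$
V'=\frac{2\tau^2}{1-\gamma}+\frac1{\sigma_e^4J_n(\bar v)} .
$$
The estimators $\hat V$ and $\hat V'$ are consistent, and (4) is the inverse-variance weighted average. This proves the two limits. Finally, $V'$ is bounded, so $\limsup B_n(\bar v)<V$. ∎

**Proof of Corollary 1.** The function $J_n$ is convex, and the Karush–Kuhn–Tucker conditions show that $v^\star$ minimizes it over $\{v\ge0:\sum_iv_i\le ns\}$. Hence $B_n(\bar v)\le B_n(v^\star)$ on the ball. Theorem 2 holds along arbitrary sequences, so it gives the upper bound.

The entries of $v^\star$ are uniformly bounded, because their average is bounded and $0\le\lambda_i\le L$. For $0<t<1/2$, the balls carry the profile $(1-2t)v_i^\star+ts$, by the law of large numbers. Apply Theorem 1 to this profile and let $t\to0$. ∎

**Proof of Remark 1.** Steps 1 and 2 above, and the linearization of the ratios in Step 4, use only fourth moments. Up to $o_P(n^{-1/2})$, the error $\hat\tau-\tau$ is a linear combination, with bounded deterministic coefficients, of $e^{\mathsf T}\Pi_0\varepsilon/n_0$ and
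$$
\tau e^{\mathsf T}(A-\Pi_0/n_0)e+\tau(X\pi)^{\mathsf T}Ae+D^{\mathsf T}A\{\varepsilon-X(\tilde\beta-\beta)\}.
$$
The matrix $A-\Pi_0/n_0$ has trace zero. By the first condition, the diagonal terms of its quadratic form sum to $o_P(n^{-1/2})$, under both the actual and the Gaussian error law.

After multiplication by $n^{1/2}$, what remains is a multilinear polynomial of degree two in $e$, $\varepsilon$ and the eigen-coordinates of the external noise. Its variance is bounded away from zero and infinity. Every influence is
$$
O(n^{-1}+K^{-1}+n\|AX\pi\|_\infty^2)=o(1).
$$
For such polynomials in independent standardized variables with bounded third moments, the Kolmogorov distance from the Gaussian version tends to zero (Mossel et al., 2010, Theorem 2.1). The conclusion follows from Theorem 2. ∎

**Proof of Theorem 3.** (i) Steps 1–3 of the proof of Theorem 2 do not use $\gamma<1$, and they remain valid with $I_0$ included. They give
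$$
t_n-c\Big(\sum_{k\ge0}n_kw_k\Big)^{1/2}\to N(0,1).
$$
For $c=h\sigma_e^2n^{-1/2}$, the centering equals $hB_n(\bar v)^{-1/2}+o(1)$.

(ii) Use the prior from the proof of Theorem 1, perturbing only $c$. At $c=0$, (S1) leaves $\lambda_i$ and $v_i$ unchanged, so no lower bound on $\lambda_r$ is needed. The resulting one-parameter family has information $1/B_n(v)+o(1)$ for $\tau$. Local asymptotic normality and the Neyman–Pearson lemma give the power bound.

(iii) Fix $\beta$ and a small $t>0$. Under one prior, use $\Psi$ and independent $\mu_i\sim N(0,s/2)$. Under the other, increase $\sigma_e^2$ by $t$, keep $\sigma_u^2$ and $c$, and use $\mu_i\sim N(0,s/2-t)$. Because $r=n$, the data have the same law under both priors. Both priors concentrate on $\mathcal B_n(s)$, but their values of $\tau$ are $c/\sigma_e^2$ and $c/(\sigma_e^2+t)$. ∎

The proof of Theorem 4 requires a prior on the population that reproduces the design-dependent prior of Zellner (1986). The use of the triangular group for minimax arguments goes back to James and Stein (1961) and Giri and Kiefer (1964).

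**Lemma 1.** *Let $Z$ be an $N\times q$ standard normal matrix with $q<N$. Let $P$ project onto its columns, and let $g>0$.*

*(a) There is a random vector $\vartheta$, independent of $Z$, such that $Z\vartheta\mid P\sim N(0,gP)$ and $\|\vartheta\|^2/g\sim\operatorname{Beta}\{q/2,(N-q)/2\}$.*

*(b) For each $\eta>0$ there is an independent random invertible matrix $H$, whose law does not depend on $g$, such that $(ZH,Z\vartheta)$ is within $\eta$ in total variation of a pair $(\mathbb X,\xi)$ with the following properties. The law of $\mathbb X$ does not depend on $g$, its column space is uniformly distributed, and $\xi\mid\mathbb X\sim N(0,gP_{\mathbb X})$, where $P_{\mathbb X}$ projects onto that space.*

*Proof.* Write $Z=QG$ for the QR decomposition. The frame $Q$ is uniform and independent of $G$. The entries of $G$ are independent, with $G_{ii}\sim\chi_{N-i+1}$ and $G_{ij}\sim N(0,1)$ for $i<j$.

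Independently, let $t_i$ be the first coordinate of a uniform unit vector in $\mathbb R^{N-i+1}$. Then $G_{ii}t_i\sim N(0,1)$. For $i=q,\dots,1$, set
$$
\vartheta_i=t_i\Big(g-\sum_{j>i}\vartheta_j^2\Big)^{1/2}.
$$
Given the later coordinates of $\vartheta$ and the later rows of $G$,
$$
(G\vartheta)_i=G_{ii}\vartheta_i+\sum_{j>i}G_{ij}\vartheta_j\sim N(0,g).
$$
Thus $G\vartheta\sim N(0,gI)$, independently of $Q$. Also, $1-\|\vartheta\|^2/g=\prod_i(1-t_i^2)$. The factors are independent $\operatorname{Beta}\{(N-i)/2,1/2\}$ variables, so their product is $\operatorname{Beta}\{(N-q)/2,q/2\}$. This proves (a).

The group of upper triangular matrices with positive diagonal is solvable and hence amenable. By Reiter's condition (Bondar and Milnes, 1981), for each compact subset $\mathcal C$ there is a random element $H$ such that the laws of $G_0H$ and $H$ are within $\eta/2$ in total variation for all $G_0\in\mathcal C$. Choose $\mathcal C$ with $\operatorname{pr}(G\notin\mathcal C)<\eta/2$. Then $(Q,G\vartheta,GH)$ is within $\eta$ of the independent triple $(Q,G\vartheta,H)$. Take $\mathbb X=QH$ and $\xi=QG\vartheta$. ∎

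**Proof of Theorem 4.** *Step 1: the working model.* Given the pooled design, $\tilde\beta-\beta\sim N(0,\sigma_u^2W^{-1})$. The Woodbury identity gives $I+XW^{-1}X^{\mathsf T}=(I-P_{\rm I})^{-1}$. Suppose that, given the design, $X\pi$ is $N(0,gP_{\rm I})$ and independent of the errors. The $y_i$ are then independent $N\{0,\Omega_i(\theta)\}$ vectors, as in (6). Call this the working model, and center it at $g=s/\delta$.

Since $\gamma<\rho$, the bounds on extreme singular values of Gaussian matrices show that $\max_ip_i$ stays away from one with probability tending to one. The design is ancillary, so (F1) and Wachter's theorem give local asymptotic normality.

To compute the information, put
$$
\alpha=c/\sigma_u^2,\qquad \omega=(1-\kappa)\sigma_e^2,\qquad g'=g+\kappa\sigma_e^2 .
$$
Then
$$
R_i^*\sim N\{0,\sigma_u^2/(1-p_i)\},\qquad D_i^*\mid R_i^*\sim N\{\alpha(1-p_i)R_i^*,\ \omega+g'p_i\},
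$$
and $z=\omega/(\omega+g'p)$. The information for $(\log\sigma_u^2;\ \alpha;\ \log\omega,\log g')$ is block diagonal, with blocks
$$
\frac12,\qquad\frac{\sigma_u^2}{\omega}E\{(1-p)z\},\qquad\frac12E\begin{pmatrix}z^2&z(1-z)\\z(1-z)&(1-z)^2\end{pmatrix}.
$$
The last block is nonsingular because $\nu$ is nondegenerate. The first diagonal entry of its inverse is $2E(1-z)^2/\operatorname{var}(z)$. The gradient of $\tau=\alpha\sigma_u^2/(\omega+\alpha^2\sigma_u^2)$ is
$$
\big(\tau(1-\kappa),\ (1-2\kappa)\sigma_u^2/\sigma_e^2,\ -\tau(1-\kappa),\ 0\big).
$$
Using $\tau^2=\kappa\sigma_u^2/\sigma_e^2$ and $\sigma^2=(1-\kappa)\sigma_u^2$, we find that the inverse information for $\tau$ is $B_*$.

*Step 2: the lower bound.* Reveal the entire pooled design to the estimator. For each local value of $\theta$, take $\vartheta$ and $H$ from Lemma 1, with total variation error tending to zero. Set $\Sigma=H^{\mathsf T}H$ and $\pi=H^{-1}\vartheta$. The pooled design is then $ZH$, and
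$$
\pi^{\mathsf T}\Sigma\pi=\|\vartheta\|^2\to s
$$
in probability. The prior therefore concentrates on $\mathcal G_n(\eta)$.

Give $\beta$ a diffuse normal prior, as in the proof of Theorem 1. Up to vanishing total variation error, the experiment is the working model together with ancillary variables. The lower bound follows from (F2).

*Step 3: efficiency in the working model.* Let the true $\theta_n$ converge to $\theta$. The first fit is linear in $y_iy_i^{\mathsf T}$ and conditionally unbiased. Its normalized Gram matrix has a nonsingular limit because $\nu$ is nondegenerate. Hence $\check\theta-\theta_n=O_P(n^{-1/2})$.

The normal equations of the second fit give $\hat\theta-\theta_n=\mathcal I_n(\check\theta)^{-1}S_n(\check\theta)$, where $\mathcal I_n$ is the average information and
$$
S_{n,j}(t)=\frac1{2n}\sum_i\operatorname{tr}\Big[\Omega_i(t)^{-1}\frac{\partial\Omega_i}{\partial\theta_j}\Omega_i(t)^{-1}\{y_iy_i^{\mathsf T}-\Omega_i(\theta_n)\}\Big].
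$$
The first derivative of $S_n$ at $\theta_n$ is an average of conditionally independent centered terms, so it is $O_P(n^{-1/2})$. The second derivative is $O_P(1)$ uniformly near $\theta_n$. Thus $S_n(\check\theta)=S_n(\theta_n)+O_P(1/n)$. Since $S_n(\theta_n)$ is the average score, $n^{1/2}(\hat\tau_*-\tau)\to N(0,B_*)$ in the working model.

*Step 4: return to fixed coefficients.* The estimator is a function of $(P_{\rm I},R,D)$. By whitening and rotating the covariates, the law of this triple depends on the population only through the error covariance and $s'=\pi^{\mathsf T}\Sigma\pi$.

Let $\Psi_n\to\Psi$ and $s_n\to s$. For bounded continuous $\psi$, define
$$
f_n(x)=E_{\Psi_n,\ s'=(s_n+xn^{-1/2})_+}\,\psi\{n^{1/2}(\hat\tau_*-\tau)\}.
$$
Rescaling $\pi$ with $\beta$ fixed changes only the conditional mean of $D$ given the covariates and outcomes. The Kullback–Leibler divergence between the experiments at $s'$ and $s''$ is $n(\sqrt{s'}-\sqrt{s''})^2/(2\omega_n)$, where $\omega_n$ is the value of $\omega$ at $\Psi_n$. By Pinsker's inequality, the bounded functions $f_n$ are equicontinuous on compact sets. Let $f$ be any locally uniform subsequential limit.

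Fix $x$ and apply Lemma 1(a) with $g=(s_n+xn^{-1/2})N/q$. Under this prior, $(P_{\rm I},R,D)$ follows the working model exactly. The beta law gives
$$
n^{1/2}(s'-s_n)\to N(x,\varsigma^2),\qquad\varsigma^2=2s^2(1-\delta)/\gamma>0 .
$$
Step 3 now yields $Ef(x+\varsigma\mathcal Z)=E\psi(B_*^{1/2}\mathcal Z)$ for every $x$. By completeness of the normal location family and continuity, $f$ equals this constant. Hence $f_n(0)\to E\psi(B_*^{1/2}\mathcal Z)$, as required. ∎

**Proof of Theorem 5.** In this proof, $D$, $e$, $\varepsilon$ and $\mu=(X_i^{\mathsf T}\pi)_i$ are vectors over all $N$ subjects, including the unobserved external values. A subscript $S$ sets the entries outside the internal sample $S$ to zero. We have $M\mu=0$ and $\hat u_i=\{M(\tau e+\varepsilon)\}_i$. After a random relabeling of the subjects, $S$ is a simple random sample independent of the pooled data.

(i) Put $b_i=M_{ii}E(e_i^2\mid X_i)$ and $\bar b=N^{-1}\sum_{i\le N}b_i$. The $b_i$ are bounded, and $\bar b\ge L^{-2}$ because $\operatorname{tr}M\ge N-q$. Also, $n^{-1}\sum_{i\in S}b_i=\bar b+O_P(n^{-1/2})$.

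The numerator of $\hat\tau_{\rm U}$ is
$$
D_S^{\mathsf T}M\varepsilon+\tau\mu_S^{\mathsf T}Me+\tau e_S^{\mathsf T}Me .
$$
The first two terms are centered with variance $O(n)$. Given the covariates and $S$, the form $e_S^{\mathsf T}Me$ has mean $\sum_{i\in S}b_i$ and variance at most $C\sum_{i\in S}\sum_jM_{ij}^2\le Cn$. Therefore
$$
n^{-1}\sum_{i\in S}D_i\hat u_i=\tau\bar b+O_P(n^{-1/2}). \tag{S3}
$$

Let $H_n$ be the denominator divided by $n$. Its mean given the pooled data is
$$
N^{-1}D^{\mathsf T}MD=N^{-1}e^{\mathsf T}Me=\bar b+O_P(N^{-1/2}).
$$
Its diagonal part has expected conditional variance $O(1/n)$. Its off-diagonal part is the average over sampled pairs of $k_{ij}=(N-1)M_{ij}D_iD_j$.

Let $\bar k_i$ be the mean of $k_{ij}$ over $j\ne i$. Let $m_1$ and $m_2$ be the finite-population variances of $\bar k_i$ and $k_{ij}$. For the centered kernel $k^\circ$ at distinct random indices, direct summation gives
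$$
Ek^\circ_{12}k^\circ_{13}=\frac{(N-1)m_1-m_2}{N-2},\qquad Ek^\circ_{12}k^\circ_{34}=\frac{2m_2-4(N-1)m_1}{(N-2)(N-3)}.
$$
The conditional variance of the average is thus at most $C(m_1/n+m_2/n^2)$.

Now $\bar k_i=D_i\{(Me)_i-M_{ii}D_i\}$ and $E(Me)_i^4\le C$, so $Em_1\le C$. Moreover,
$$
Em_2\le E\sum_{i\ne j}P_{ij}^2D_i^2D_j^2\le E\sum_iP_{ii}D_i^4\le Lq .
$$
Hence $H_n=\bar b+O_P(n^{-1/2}+q^{1/2}/n)$. Together with (S3), this proves (i). All constants depend only on $L$.

(ii) Take $X_i\sim N(0,I)$ and an independent $Y_i\sim N(0,1)$, so that the external data have the same law under every hypothesis below. Let
$$
D_i=\alpha Y_i+X_i^{\mathsf T}\pi+e_i',\qquad e_i'\sim N(0,1-\|\pi\|^2)\ \text{independently}.
$$
For $|\alpha|\le1/2$ and $\|\pi\|^2\le1/2$, this population satisfies Assumption 4 with $L$ large. Its exposure coefficient is $\tau=\alpha/(1+\alpha^2-\|\pi\|^2)$. Let $c_0>0$ be a small constant.

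First set $\pi=0$, and compare $\alpha=0$ with $\alpha=c_0n^{-1/2}$. The Kullback–Leibler divergence is $c_0^2/2$, and the values of $\tau$ differ by at least $c_0n^{-1/2}/2$.

Next fix $\alpha=t/2$. Compare $\pi=0$ with $\pi$ uniform on the sphere of squared radius $x=c_0\min(1,q^{1/2}/n)$. This is the standard mixture for detecting a dense signal (Ingster et al., 2010). The values of $\tau$ are at most $t$ and differ by at least $tx/4$.

Under $\pi=0$, the vector $(X_i,D_i-\alpha Y_i)$ is standard normal. Under $\pi$, only its cross-covariance changes. A Gaussian integral shows that the likelihood ratios of one observation under $\pi$ and $\pi'$ have inner product $(1-\pi^{\mathsf T}\pi')^{-1}$. Let $T$ be the inner product of two independent uniform unit vectors. The chi-squared divergence of the mixture satisfies
$$
1+\chi^2=E(1-xT)^{-n}\le E\exp(2c_0q^{1/2}|T|).
$$
Since $q^{1/2}T$ is uniformly sub-Gaussian, the right side tends to one uniformly as $c_0\to0$.

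For small $c_0$, both comparisons have total variation distance at most $1/2$. Le Cam's two-point inequality, applied to the one with the larger separation, proves (ii).

(iii) Put $x=MD_S$, so that $\|x\|^2=\sum_{i,j\in S}M_{ij}D_iD_j$. We have $\|x\|^2=O_P(n)$ and
$$
\|x\|^2\ge2\mu_S^{\mathsf T}Me_S+e_S^{\mathsf T}Me_S=n\bar b+O_P(n^{1/2}).
$$
We claim that $E\sum_kx_k^4\le Cn$. Given the covariates and $S$,
$$
\sum_kE(Me_S)_k^4\le C\sum_k\Big(\sum_{j\in S}M_{kj}^2\Big)^2\le Cn .
$$
The variable $(M\mu_S)_k$ is a sample total from a population whose total is zero. Hoeffding (1963, Theorem 4) shows that the expectation of a continuous convex function of a sample total does not decrease when sampling is done with replacement. Given the covariates, this yields
$$
E(M\mu_S)_k^4\le\frac nN\sum_jM_{kj}^4\mu_j^4+\frac{3n^2}{N^2}\Big(\sum_jM_{kj}^2\mu_j^2\Big)^2\le\frac{4n}N\sum_jM_{kj}^2\mu_j^4 .
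$$
Summing over $k$ and using $E\mu_j^4\le L$ proves the claim.

If $\tau=0$, the numerator of $t_{\rm U}$ is $x^{\mathsf T}\varepsilon$. Lyapunov's theorem, applied conditionally on the covariates, exposures and $S$, gives $x^{\mathsf T}\varepsilon/(\sigma\|x\|)\to N(0,1)$. Also, $\sum_{i\in S}(M\varepsilon)_i^2$ has conditional mean $\sigma^2\sum_{i\in S}M_{ii}$ and conditional variance $O(n)$. Since $\sum_{i\in S}M_{ii}\ge n/L-O_P(n^{1/2})$, we obtain $\hat\sigma/\sigma\to1$. This proves the null limit.

For general $|\tau|\le L$, we have $\hat\sigma\|x\|=O_P(n^{1/2})$. The statement about power then follows from (S3). ∎

## S2 Proofs of Propositions

**Proof of Proposition 1.** For an error covariance $\Psi'$ close to $\Psi$, draw the pairs $(b_i^{\mathsf T}X\beta,\mu_i)$, $i\le r$, independently from
$$
N\{0,\ (s/2)I+\Psi-\Psi'\}.
$$
Both norm restrictions hold with probability tending to one. The first $r$ coordinate pairs of $(Y,D)$ have law $N\{0,(s/2)I+\Psi\}$, whatever the value of $\Psi'$. If $r=n$, this proves (ii).

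If $\gamma<1$, the remaining $n-r$ pairs are independent $N(0,\Psi')$ vectors. Their inverse information for $\tau$ is $V$, and (i) follows from (F2). ∎

**Proof of Proposition 2.** Let $\Delta=\Sigma^{1/2}(\tilde\beta-\beta)$. By the usual Wishart calculation, $\Delta$ has the law of $\sigma_u\xi/\chi_{m-q+1}$, where $\xi\sim N(0,I_q)$ is independent of the denominator.

Given $\Delta$, the pairs $(R_i,D_i)$ are independent and identically normal. Their variances are $\sigma_u^2+\|\Delta\|^2$ and $\sigma_e^2+s$, and their covariance is $c-\pi^{\mathsf T}\Sigma^{1/2}\Delta$. Furthermore,
$$
\sigma_u^2+\|\Delta\|^2=\frac{\sigma^2m}{m-q}+o_P(1),\qquad(m-q)^{1/2}\pi^{\mathsf T}\Sigma^{1/2}\Delta\to N(0,\sigma^2s).
$$
The conditional correlation $\varrho$ therefore satisfies
$$
n^{1/2}\varrho=\frac{h\sigma_e^2(1-q/m)^{1/2}}{\sigma(\sigma_e^2+s)^{1/2}}+\left\{\frac{ns}{m(\sigma_e^2+s)}\right\}^{1/2}\mathcal Z_n+o_P(1),
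$$
where $\mathcal Z_n$ depends only on $\Delta$ and is asymptotically standard normal. Since $\varrho\to0$, conditionally on $\Delta$ we have $n^{1/2}(\hat\varrho-\varrho)\to N(0,1)$. The two normal terms are asymptotically independent, which gives the result. ∎
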